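# BOUNDS ON THE NUMBER OF FUNCTION VALUES NEEDED TO MATCH PARTIAL ENUMERATION IN SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

Let $z$ be a nondecreasing submodular function on the subsets of an $n$-element set, with $z(\emptyset)=0$, to be maximized over sets of at most $K$ elements. Listing all sets of $q$ elements and completing each one greedily reads about $(K-q)n^{q+1}/q!$ values of $z$. It guarantees the fraction

$$\alpha_K^q=1-\frac{K-q}{K}\Bigl(1-\frac1{K-q}\Bigr)^{K-q}$$

of the optimum. Nemhauser and Wolsey showed that the exponent of $n$ cannot be lowered, and left open whether fewer values can give the same guarantee.

Fix $q\ge1$ and $K\ge q+2$, and let $n$ grow. For randomized algorithms with success probability $2/3$, we show that the least number of values has order $n^{q+1}/K^q$, with constants depending only on $q$. Deterministic algorithms need at least

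$$(1-o(1))\binom n{q+1}\Big/\binom{K-2}{q-1}$$

values. For $q=1$ we attain this bound, including its constant, on integer-valued functions whose values have $o(n)$ bits. For $q\ge2$ we come within a factor of order $K$ of it, which saves a factor of order $K^{q-1}$ over full enumeration.

## 1. Introduction

Let $N=\{1,\dots,n\}$. Write $S+x$ for $S\cup\{x\}$, and put $\rho_x(S)=z(S+x)-z(S)$ for $x\notin S$. A set function $z$ is *nondecreasing* when these increments are nonnegative. It is *submodular* when $\rho_x(S)\ge\rho_x(S')$ for all $S\subseteq S'$ and $x\notin S'$. Let $\mathcal Z_n$ be the class of real-valued functions with both properties that satisfy $z(\emptyset)=0$ and are not identically zero. The problem is

$$Z=\max\{z(S):S\subseteq N,\ |S|\le K\},\qquad z\in\mathcal Z_n .$$

An algorithm may ask for the value of any subset of $N$, feasible or not, and only these requests are counted. It *attains* a ratio $\alpha$ on $z$ if it returns a feasible set of value at least $\alpha Z$.

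The algorithm $G(q)$ of Nemhauser, Wolsey and Fisher [11] runs the greedy algorithm from every set of $q$ elements, and always attains $\alpha_K^q$. Nemhauser and Wolsey [10] proved that no algorithm using $O(n^{q+1})$ values has a better guarantee. After their Theorem 4.1 they point out that some algorithm might still attain $\alpha_K^q$ with fewer values than $G(q)$.

For $q\ge1$ the room is considerable. The coefficient of $n^{q+1}$ has order $K$ for $G(q)$, whereas Lemma 4.2 of [10] gives a lower bound of order $K^{-2q-2}$.

Later work on saving function values has concentrated on ratios near $1-1/e$, which is smaller than every $\alpha_K^q$. The ratio $1-1/e-\varepsilon$ can be had deterministically from $O(n/\varepsilon)$ values [8], and in expectation from $O(n\log(1/\varepsilon))$ values [2], [9]. Peng and Rubinstein [12] prove a nearly linear lower bound for constant ratios. Jiang et al. [6] prove a deterministic lower bound $\Omega(n^{4/3})$ for the ratio $1-1/e$ when $K=\lfloor n^{2/3}\rfloor$.

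Using the method of [2], [9] inside $G(q)$ replaces the coefficient $K$ by $\log(1/\varepsilon)$, but gives only $\alpha_K^q-\varepsilon$ in expectation. We know of no earlier improvement on either side for $\alpha_K^q$ itself when $q\ge1$.

Throughout, $q\ge1$ and $K\ge q+2$ are fixed, and $o(1)$ refers to $n\to\infty$. Let $D_K^q(n)$ be the least worst-case number of values used by a deterministic algorithm that attains $\alpha_K^q$ on all of $\mathcal Z_n$. Define $R_K^q(n)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on each function. For these, the worst case is also taken over the random choices.

The table gives the coefficients of $n^{q+1}$. Powers of $K$ are stated up to factors depending only on $q$.

| | Lower bound here | Upper bound here | $G(q)$ |
|---|---|---|---|
| Randomized, $q\ge1$ | $K^{-q}$ | $K^{-q}$ | $K$ |
| Deterministic, $q=1$ | $1/2$ | $1/2$, for integer values of $o(n)$ bits | $K-1$ |
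| Deterministic, $q\ge2$ | $K^{1-q}$ | $K^{2-q}$ | $K$ |

§2 gives the three algorithms.

§3 constructs the functions used in the lower bounds. In the construction of [10], a request for a set of size about $3K$ tests all of its $(q+1)$-subsets at once. In ours, a request containing just $q+1$ optimal elements reveals nothing unless it contains no other element and includes the heaviest optimal one. Submodularity is checked in an Appendix.

§4 proves the lower bounds and states the main result. §5 discusses the gaps that remain.

## 2. Three algorithms that attain $\alpha_K^q$

Fix an optimal set $O$ with $|O|=K$. Put $\alpha=\alpha_K^q$, $k=K-q$, $\theta=1-1/k$, and

$$\varphi_j=1-\frac kK\,\theta^{\,j-q},\qquad q\le j\le K .$$

Then $\varphi_q=q/K$, $\varphi_{q+1}=(q+1)/K$, $\varphi_K=\alpha$, and $\varphi_{j+1}=\theta\varphi_j+1/k$. The *greedy completion* of a set repeatedly adds an element of largest increment until there are $K$ elements.

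Submodularity and monotonicity give

$$\sum_{x\in O-S}\rho_x(S)\ge Z-z(S).\tag{2.1}$$

The first lemma is the argument of [11].

**LEMMA 2.1.** *Let $|S|<K$ and $|S\cap O|\ge q$. Then some $x\in O-S$ satisfies $z(S+x)\ge\theta z(S)+Z/k$. If also $z(S)\ge\varphi_{|S|}Z$, the greedy completion of $S$ has value at least $\alpha Z$.*

PROOF. The sum in (2.1) has at most $k$ terms, which gives the first statement. The second follows by induction from the recurrence for $\varphi_j$. ∎

Call a $q$-set $A\subseteq O$ *good* if $\max_{x\notin A}z(A+x)\ge\varphi_{q+1}Z$. By Lemma 2.1, the greedy completion of a good set attains $\alpha$. A good set need not have a large value itself, since the first greedy step can make up its deficit. For this reason good sets are plentiful.

**LEMMA 2.2.** (a) *There are at least $\binom{K-2}{q}/(q+1)$ good sets.*

(b) *Let $q\ge2$ and $h=\max\{1,\lfloor (K-q-1)/(q^2-1)\rfloor\}$. In every partition of $N$ into $h$ parts, some part contains a good set.*

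PROOF. Order $O$, and let $c_x$ be the increment of $x$ over its predecessors, as in Edmonds [5]. Then $\sum_{x\in O}c_x=Z$, and submodularity gives $z(S)\ge\sum_{x\in S}c_x$ for $S\subseteq O$.

Let $u$ maximize $c_x$. Put $d_x=c_u-c_x\ge0$ and $d=\sum_{x\in O}d_x$, so that $c_u=(Z+d)/K$. For a $q$-set $A\subseteq O-u$ we have $z(A+u)\ge(q+1)c_u-\sum_{x\in A}d_x$. Hence $A$ is good whenever

$$\sum_{x\in A}d_x\le(q+1)d/K.\tag{2.2}$$

(a) If $d=0$, then (2.2) always holds. Otherwise take $A\subseteq O-u$ uniformly at random. The left side of (2.2) has mean $qd/(K-1)$. By Markov's inequality, (2.2) holds with probability at least

$$1-\frac{qK}{(q+1)(K-1)}=\frac{K-q-1}{(q+1)(K-1)} .$$

Multiplying by $\binom{K-1}{q}$ gives the claim.

(b) For $h=1$ use (a). Otherwise, within each part, pack as many disjoint $q$-subsets of $O-u$ as possible. This gives at least $(K-1-h(q-1))/q\ge K/(q+1)$ disjoint sets. One of them satisfies (2.2). ∎

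**The algorithm LIST.** Let $q\ge2$. Divide $N$ into $h$ parts of nearly equal size. Compute the greedy completion of every $q$-set lying within one part, and return the best.

**THEOREM 2.1.** *For $q\ge2$, LIST attains $\alpha_K^q$ on all of $\mathcal Z_n$. It uses at most $(1+o(1))(K-q)n^{q+1}/(q!\,h^{q-1})$ values.*

PROOF. The list contains a good set by Lemma 2.2(b). It has at most $h\binom{\lceil n/h\rceil}{q}$ members, and each completion uses at most $kn$ values. ∎

The other two algorithms keep an *incumbent* feasible set. We write $F$ for its value and put $V=F/\alpha$. The incumbent attains $\alpha$ exactly when $V\ge Z$.

**The algorithm DISCARD.** Let $q=1$. A greedy run is abandoned as soon as it falls behind, and all of its elements are then discarded. Jiang et al. [6] also charge function values to discarded elements, in an algorithm for a knapsack constraint.

*initialization.* Evaluate all singletons. Put $L=N$ and let the incumbent be empty.

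*start.* If $|L|<K$, stop. Let $a\in L$ maximize $z(\{a\})$, and put $U=Kz(\{a\})$. If $U\le V$, stop. Otherwise put $S=\{a\}$.

*scan.* Find $x\in L-S$ maximizing $z(S+x)$. If $z(S+x)\le\theta z(S)+V/k$, remove $S$ from $L$ and return to *start*. Otherwise add $x$ to $S$. If now $|S|=K$, make $S$ the incumbent and return to *start*; if not, scan again.

*solution.* Return the incumbent.

**THEOREM 2.2.** *For $K\ge3$, DISCARD attains $\alpha_K^1$ on all of $\mathcal Z_n$. If $z$ is integer-valued, the number of values it uses is at most*

$$\binom n2+n+Kn\bigl(1+4K\ln(K^{K+1}z(N))\bigr).$$

PROOF. Whenever an element is added, the new value of $z(S)-\varphi_{|S|}V$ exceeds $\theta$ times the old one. Since $\theta^k\ge1/4$, a run that reaches $K$ elements has $z(S)>\alpha V+(U-V)/(4K)$. It therefore raises $V$ by at least

$$(U-V)/(4K).\tag{2.3}$$

Every other run shrinks $L$, so the algorithm terminates.

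We claim that $O\subseteq L$ as long as $V<Z$. Indeed, suppose $O\subseteq L$, $V<Z$, and $S$ meets $O$. Lemma 2.1 then gives $x\in L-S$ with $z(S+x)>\theta z(S)+V/k$, so $S$ is not removed. Now $O\subseteq L$ implies $|L|\ge K$ and $U\ge Z$. Thus the algorithm cannot stop while $V<Z$.

Consider a run that begins with $|L|=\ell$ and is abandoned with $|S|=j$. It uses $(\ell-1)+\dots+(\ell-j)$ values and leaves $|L|=\ell-j$. All abandoned runs together therefore use at most $\binom n2$ values.

It remains to count the completed runs, each of which uses at most $Kn$ values. The number $U$ never increases, so by (2.3) each completed run multiplies $U-V$ by at most $1-1/(4K)$. Initially $U-V\le Kz(N)$.

The fraction $\alpha$ has numerator at most $K^K$. For integer-valued $z$, a positive value of $U-F/\alpha$ is therefore at least $K^{-K}$. Hence there are at most $1+4K\ln(K^{K+1}z(N))$ completed runs. ∎

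**The algorithm SAMPLE.** By Lemma 2.2(a), a random list of about $n^q/K^q$ sets is likely to contain a good one. Completing all of them would cost a factor $K$ too much. We therefore first test each set against the incumbent, using $O(n)$ values.

Testing before solving is the pattern of Chan [3]. The test itself combines a threshold pass, as in [1], with random sampling, as in [2], [9].

For $|S|=j\ge q$, put $w_j=\theta^{\,j-q}V/K$, and define the *surplus* of $S$ by

$$\sigma(S)=\bigl(z(S)-\varphi_jV\bigr)/w_j .$$

Since $(1-\varphi_j)V=kw_j$ and $(\varphi_{j+1}-\varphi_j)V=w_j$, we have

$$V-z(S)=w_j\bigl(k-\sigma(S)\bigr),\qquad \theta\,\sigma(S+x)=\sigma(S)-1+\rho_x(S)/w_j .\tag{2.4}$$

The *test* starts from a set $S=B$ with $|B|=q+1$ and $\sigma(B)>0$. It has two parts, and it halts with success as soon as $|S|=K$.

*pass.* Examine the elements of $N-B$ once each, in random order. Add $x$ to $S$ if $\rho_x(S)\ge V/K$.

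*draws.* Up to $52n$ times, draw $x$ uniformly from $N$. Add it if $x\notin S$ and $\sigma(S+x)\ge k\sigma(S)/(k+\sigma(S))$.

Since $w_j\le V/K$, the surplus stays positive in both parts. A successful test therefore produces a set of value greater than $F$.

SAMPLE takes the best singleton as its first incumbent. It then performs

$$T=\Bigl\lceil 3(q+1)\binom nq\Big/\binom{K-2}q\Bigr\rceil$$

trials, each as follows.

*trial.* Draw a uniform $q$-set $A$, and let $B$ be its best one-element extension, with ties broken by index. If $\sigma(B)>0$, run the test. If the test succeeds, compute the greedy completion of $B$. Make the better of this completion and the set found by the test the new incumbent.

The algorithm stops early if $\lceil T/K\rceil$ tests have succeeded. It returns the incumbent.

**LEMMA 2.3.** *Let $k\ge4$, $n\ge2K$ and $0<V\le Z$. If $|B\cap O|\ge q$, the test succeeds with probability at least $1/2$.*

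PROOF. Remove the limit on the number of draws. By Markov's inequality, it suffices to show that the expected number of draws is at most $26n$.

After the pass, submodularity gives $\rho_x(S)<V/K$ for every later $S$ and every $x\notin S$. Consequently

$$\rho_x(S)/w_{|S|}<\theta^{-(k-1)}<e\qquad(|S|<K).\tag{2.5}$$

Consider a draw made at $S$. Write $\sigma=\sigma(S)$, $w=w_{|S|}$ and $\tau=\sigma^2/(k+\sigma)$. An element $x\notin S$ is accepted when $\sigma(S+x)\ge\sigma-\tau$. By (2.4), this is the condition

$$\rho_x(S)\ge\rho^*:=w\,(1-\sigma/k-\theta\tau).$$

We count three kinds of draws separately.

(i) *Draws with $|S\cap O|=q$.* By (2.1) and (2.4), some $x\in O-S$ has $\rho_x(S)\ge w(1-\sigma/k)\ge\rho^*$. Each such draw therefore adds an element of $O$ with probability at least $1/n$. The expected number of these draws is at most $n$.

(ii) *Draws with $|S\cap O|>q$ and $\rho^*\le0$.* Every element outside $S$ is acceptable, so the draw enlarges $S$ with probability at least $1/2$. The expected number of these draws is at most $2K\le n$.

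(iii) *Draws with $|S\cap O|>q$ and $\rho^*>0$.* If $\sigma\ge k/2$, then $\theta\tau\ge(k-1)/6\ge1/2$, which would make $\rho^*\le0$. Hence $\sigma<k/2$. By (2.4) and (2.5),

$$\sigma(S+x)-\sigma<(e-\tfrac12)/\theta<3 .$$

Now $O-S$ has at most $k-1$ elements. Writing $b^+=\max\{b,0\}$, we obtain from (2.1) and (2.4)

$$\begin{aligned}
\sum_{x\in O-S}\bigl(\sigma(S+x)-\sigma+\tau\bigr)^+
&\ge\frac{w(k-\sigma)-(k-1)\rho^*}{\theta w}\\
&=\frac{1-\sigma/k}{\theta}+(k-1)\tau\ \ge\ \frac{1+\sigma^2}{2}.
\end{aligned}\tag{2.6}$$

The last step uses $\tau\ge2\sigma^2/(3k)$ and $k\ge4$.

Give a draw of any kind the *credit*

$$\frac1{1+\sigma-\tau}-\frac1{1+\sigma(S+x)}$$

if $x$ is accepted, and credit zero otherwise. Credits are nonnegative. Since $\tau=\sigma(\sigma-\tau)/k$, we have

$$\frac1{1+\sigma-\tau}\le\frac1{1+\sigma}+\frac1k .$$

Fewer than $k$ draws are accepted. By telescoping, the credits of any run total at most $2$.

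By (2.6), a draw of kind (iii) has conditional expected credit at least

$$\frac{1+\sigma^2}{2n(1+\sigma)(4+\sigma)}\ge\frac1{12n}.$$

The expected number of these draws is therefore at most $24n$. ∎

We must also show that few tests succeed, although a success may raise $F$ by arbitrarily little.

**LEMMA 2.4.** *If the early stop is omitted, the expected number of successful tests in $T$ trials is at most $\sqrt{2T(1+\ln n)^k}$.*

PROOF. For each $S$, rank the elements outside $S$ by decreasing $\rho_x(S)$, with ties broken by index. In either part of the test, and for every $V$, the acceptable elements form an initial segment of this ranking.

All acceptable elements are equally likely to be the next one accepted. For the pass, this holds because a rejected element never becomes acceptable later in the pass. Thus the element of rank $i$ is the next one accepted with probability at most $1/i$.

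Give each sequence $(A,x_{q+2},\dots,x_K)$ the mass $\binom nq^{-1}\prod_j(1/i_j)$, where $i_j$ is the rank of $x_j$ at the set to which it is added. Let $\mu$ be the resulting measure on $K$-sets. It does not depend on $V$, and its total mass is at most $(1+\ln n)^k$.

Condition on the history before a trial. Let $\nu(C)$ be the probability that its test succeeds with the set $C$, and let $\beta$ be the total mass of $\nu$. Then $\nu\le\mu$, and $\nu$ is supported on sets of value greater than $F$.

A success with $C$ lowers the quantity $\mu\{C':z(C')>F\}$ by at least $\nu\{C':z(C')\le z(C)\}$. The expected decrease is therefore at least

$$\sum_C\nu(C)\,\nu\{C':z(C')\le z(C)\}\ge\beta^2/2 .$$

Summing over the trials gives $\sum_{i\le T}\mathbb E\beta_i^2\le2(1+\ln n)^k$. The Cauchy–Schwarz inequality completes the proof. ∎

**THEOREM 2.3.** *Let $K\ge q+4$ and let $n$ be sufficiently large. For every $z\in\mathcal Z_n$, SAMPLE attains $\alpha_K^q$ with probability at least $2/3$. The number of values it uses is always at most*

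$$\bigl(165(q+1)^2+o(1)\bigr)\binom n{q+1}\Big/\binom{K-2}q .$$

PROOF. A trial uses at most $54n$ values apart from its greedy completion, and at most $\lceil T/K\rceil$ completions are computed. The total is at most $(55+o(1))nT$, which gives the stated bound.

Now omit the early stop. Consider a trial that begins with $V<Z$. If it draws a good set, then $\sigma(B)>0$, and by Lemma 2.3 the test succeeds with probability at least $1/2$. The greedy completion then attains $\alpha$.

By Lemma 2.2(a), each such trial ends with $V\ge Z$ with conditional probability at least $3/(2T)$. Hence $V<Z$ after all $T$ trials with probability at most $e^{-3/2}<1/4$.

Finally, $T=\Omega(n)$ because $q\ge1$. By Lemma 2.4 and Markov's inequality, the early stop occurs with probability $o(1)$, uniformly in $z$. ∎

## 3. A family of functions that conceal an optimal set

Let $n$ be large and put $m=\lceil\ln\ln n\rceil$. The *class* of $x\in N$ is $\lceil mx/n\rceil$, and its *weight* is

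$$\omega_x=K^{2\lceil mx/n\rceil}.$$

Write $\omega(X)=\sum_{x\in X}\omega_x$. The weights are known to the algorithm.

The family has one function $z_M$ for each $K$-set $M$ whose elements lie in distinct classes, and one further function $z_\emptyset$, for $M=\emptyset$. When $M\ne\emptyset$, let $u$ denote its largest element, which is also its heaviest. We say that $X$ *exposes* $M$ if

$$|X|=q+1\quad\text{and}\quad u\in X\subseteq M .$$

Put

$$\eta=\tfrac14K^{-2m-4},\qquad\gamma=\eta(1-\alpha),\qquad p=K+\lceil k\ln(2/\gamma)\rceil=O(m).$$

Only the following properties will be used in §4.

PROPERTY 1. Every $z_M$, including $z_\emptyset$, belongs to $\mathcal Z_n$.

PROPERTY 2. If $M\neq\emptyset$, then $z_M(M)=1-\gamma$. If $|X|\le K$, then $z_\emptyset(X)<\alpha(1-\gamma)$.

PROPERTY 3. If $z_M(X)\ne z_\emptyset(X)$, then either $X$ exposes $M$, or $|X|\le p$ and $|X\cap M|\ge q+2$.

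PROPERTY 4. After multiplication by a common constant, all the functions take integer values between $0$ and $n$.

For $X\subseteq N$, put $a=\min\{|X|,\max\{|X\cap M|,q\}\}$, and define

$$r(X)=(1-a/K)\,\theta^{\,|X|-a}.\tag{3.1}$$

Apart from its scale and its treatment of large sets, $1-r$ is the function $v^K_{q+1}$ of [10].

We lower $1-r$ slightly, so that a set found without knowledge of $M$ falls short of $\alpha$. We then correct the values of the sets with at most $q$ elements and of the subsets of $M$. The correction is

$$g(X)=\begin{cases}
1+\omega(X)&\text{if }|X|\le q,\\[2pt]
\omega_u\Bigl(|X\cap\{u\}|-\dfrac{|X|-q-1}{k-1}\Bigr)&\text{if }X\subseteq M\text{ and }|X|\ge q+1,\\[6pt]
0&\text{otherwise.}
\end{cases}\tag{3.2}$$

Finally, put

$$y=1-(1+\eta)r+\eta g,\qquad z_M=\min\{y,\,1-\gamma\}.\tag{3.3}$$

**THEOREM 3.1.** *Every $z_M$ is nondecreasing and submodular, and $z_M(\emptyset)=0$.*

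The proof is in the Appendix. Since $z_M(N)>0$, this gives Property 1.

For Property 2, note that $r(M)=g(M)=0$ when $M\neq\emptyset$. When $M=\emptyset$, every $K$-set has

$$y=1-(1+\eta)(1-\alpha)=\alpha-\gamma<\alpha(1-\gamma),$$

and smaller sets are covered by monotonicity.

For Property 3, observe that $1-(q+1)/K=(1-q/K)\theta$. Hence $r(X)$ depends only on $|X|$ as long as $|X\cap M|\le q+1$. Also $g$ vanishes on the $(q+1)$-subsets of $M-u$. Lastly, if $|X|>p$, then $g(X)=0$ and $(1+\eta)r(X)\le2\theta^{|X|-K}\le\gamma$. So $z_M(X)=1-\gamma$ for every $M$.

For Property 4, all values lie in $[0,1]$ and are integer multiples of $\eta/(Kk^p(k-1))$. The reciprocal of this number is $e^{O(m)}$, which is at most $n$ for large $n$.

## 4. Number of function values required to attain $\alpha_K^q$

As in [10], we first pass to a combinatorial problem and then count. To handle the second alternative in Property 3, we choose $M$ inside a random set of bounded size. This is the averaging device of Katona, Nemetz and Simonovits [7].

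Run an algorithm on $z_\emptyset$, fixing its random choices if it makes any. Let $\mathcal X$ consist of the sets it evaluates, together with the set it returns. Call $Y\subseteq N$ *clean* if its elements lie in distinct classes and no $X\in\mathcal X$ with $|X|\le p$ has $q+2$ or more elements in $Y$.

**LEMMA 4.1.** (a) *Let $M$ be a $K$-subset of a clean set. If no member of $\mathcal X$ exposes $M$, then the algorithm, with the same random choices, fails to attain $\alpha$ on $z_M$.*

(b) *Fix $t\ge K$, and suppose that $|\mathcal X|\le\binom n{q+1}+1$. Then a uniformly random $t$-subset of $N$ is clean with probability $1-o(1)$, uniformly in $\mathcal X$.*

PROOF. (a) By Property 3, $z_M$ and $z_\emptyset$ agree on $\mathcal X$. The algorithm therefore makes the same requests on both functions and returns the same set. By Property 2, the value of that set is less than $\alpha z_M(M)$.

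(b) Two elements of the random set share a class with probability at most $\binom t2\lceil n/m\rceil/(n-1)$. The second condition fails with probability at most

$$|\mathcal X|\binom p{q+2}\Bigl(\frac tn\Bigr)^{q+2}=O(p^{q+2}/n).$$

Both bounds tend to zero. ∎

Exposure depends only on the order of the elements, so the counting can be done on $\{1,\dots,t\}$. Below, $\varepsilon_t$ denotes a quantity that depends only on $t$, $K$ and $q$, and tends to zero as $t\to\infty$.

We use the following theorem of de Caen [4]. *Let $v\ge\ell>q$. Suppose a family of $q$-subsets of a $v$-set has a member inside every $\ell$-subset. Then its size is at least*

$$\frac{v-\ell+1}{v-q+1}\binom vq\Big/\binom{\ell-1}{q-1}.\tag{4.1}$$

For $q=1$ this is the elementary bound $v-\ell+1$.

**LEMMA 4.2.** (a) *A family of $(q+1)$-sets that exposes every $K$-subset of $\{1,\dots,t\}$ has at least $(1-\varepsilon_t)\binom t{q+1}/\binom{K-2}{q-1}$ members.*

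(b) *There is a random $K$-subset of $\{1,\dots,t\}$ that each fixed set exposes with probability at most $(1+\varepsilon_t)\binom{K-1}q/\binom t{q+1}$.*

PROOF. (a) Let $K-1\le v\le t-1$. Take the members whose largest element is $v+1$, and delete that element from each. Every $(K-1)$-subset of $\{1,\dots,v\}$ contains one of the resulting $q$-sets.

Apply (4.1) with $\ell=K-1$ and sum over $v$. The first factor of (4.1) tends to $1$ as $v$ grows, and $\sum_{v<t}\binom vq=\binom t{q+1}$. This gives the claim.

(b) Choose $v\in\{K-1,\dots,t-1\}$ with probability proportional to $\binom vq$. Then adjoin $v+1$ to a uniform $(K-1)$-subset of $\{1,\dots,v\}$. A $(q+1)$-set whose largest element is $v+1$ exposes the result with probability at most

$$\frac{\binom vq}{\binom t{q+1}-\binom{K-1}{q+1}}\cdot\frac{\binom{K-1}q}{\binom vq},$$

which is of the required form. ∎

**THEOREM 4.1.** *Fix $q\ge1$ and $K\ge q+2$. Consider only the integer-valued functions in $\mathcal Z_n$ with $z(N)\le n$, and an algorithm that uses at most $Q$ values on each of them.*

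(a) *If the algorithm is deterministic and attains $\alpha_K^q$ on each of these functions, then*

$$Q\ge(1-o(1))\binom n{q+1}\Big/\binom{K-2}{q-1}.$$

(b) *If it attains $\alpha_K^q$ on each of them with probability at least a fixed $\pi>0$, then*

$$Q\ge(\pi-o(1))\binom n{q+1}\Big/\binom{K-1}{q}.$$

PROOF. By Properties 1 and 4, the functions of §3, suitably scaled, are among those considered. We may assume that $Q\le\binom n{q+1}$.

Fix $t$, and let $Y$ be a uniform $t$-subset of $N$, independent of the algorithm. The expected number of $(q+1)$-element members of $\mathcal X$ lying in $Y$ is at most

$$(Q+1)\binom t{q+1}\Big/\binom n{q+1}.\tag{4.2}$$

(a) If $Y$ is clean, Lemma 4.1(a) shows that these members expose every $K$-subset of $Y$. By Lemmas 4.1(b) and 4.2(a), the quantity (4.2) is at least

$$(1-o(1))(1-\varepsilon_t)\binom t{q+1}\Big/\binom{K-2}{q-1}.$$

(b) Choose $M\subseteq Y$ as in Lemma 4.2(b). The function $z_M$ is defined with probability $1-o(1)$. When it is defined, the algorithm succeeds on it with probability at least $\pi$. Success requires that $Y$ not be clean or that $M$ be exposed. Hence, by (4.2),

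$$\pi-o(1)\le(Q+1)(1+\varepsilon_t)\binom{K-1}q\Big/\binom n{q+1}.$$

In both cases let $n\to\infty$, and then let $t\to\infty$. ∎

Combining these bounds with the algorithms of §2 gives the main result.

**THEOREM 4.2.** *For each $q\ge1$ there are constants $c_q,C_q>0$ such that the following hold for every fixed $K\ge q+2$ and all sufficiently large $n$.*

(a) *For randomized algorithms,*

$$c_q\,\frac{n^{q+1}}{K^q}\le R_K^q(n)\le C_q\,\frac{n^{q+1}}{K^q}.$$

(b) *Let $q=1$. Restrict $z$ to integer values at most $b(n)$, where $b(n)\ge n$ and $\log b(n)=o(n)$. The least number of values with which a deterministic algorithm attains $\alpha_K^1$ on this class is $(1+o(1))\binom n2$.*

(c) *If $q\ge2$, then*

$$c_q\,\frac{n^{q+1}}{K^{q-1}}\le D_K^q(n)\le C_q\,\frac{n^{q+1}}{K^{q-2}}.$$

PROOF. All three lower bounds follow from Theorem 4.1. The upper bound in (a) follows from Theorem 2.3 when $K\ge q+4$. For the two smaller values of $K$, the algorithm $G(q)$ itself suffices. The upper bound in (b) follows from Theorem 2.2. That in (c) follows from Theorem 2.1, since $h/K$ is bounded below by a positive constant depending only on $q$. ∎

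## 5. Discussion

For $q\ge1$, the saving that Nemhauser and Wolsey could not rule out does occur. The best randomized algorithm uses fewer values than $G(q)$ by a factor of order exactly $K^{q+1}$. For $q=1$ and integer values of $o(n)$ bits, the best deterministic algorithm saves a factor tending to $2(K-1)$. It reads asymptotically one value for each pair of elements, whatever the fixed $K\ge3$.

Theorem 4.1(a) and Theorem 4.2(a) also show that randomization saves at least a factor of order $K$, for every $q\ge1$.

We have not determined the order of $D_K^q(n)$ for $q\ge2$. Our bounds differ by a factor of order $K$. The order of the lower bound cannot be raised by any argument that, like ours, answers every request from one function fixed in advance.

To see this, let $F$ be the value returned by LIST on that function, and put $V=F/\alpha$. For each listed set $A$, consider the first greedy step that produces a set $S$ with $z(S)\le\varphi_{|S|}V$. Retain only the values read in that step and the value of the set from which it began. This retains at most a constant times $n^{q+1}/K^{q-1}$ values, with the constant depending only on $q$.

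If a function agreeing with these values had optimum above $V$, then by Lemma 2.1 no listed set would be good for it. This contradicts Lemma 2.2(b). So the retained values certify the guarantee. What remains open is the cost of finding such a certificate deterministically.

Two further restrictions deserve mention. DISCARD is correct for arbitrary real values, but our bound on its number of completed runs uses integrality. We do not know whether $D_K^1(n)$ itself is asymptotic to $\binom n2$. Also, as in Theorem 4.1 of [10], we have held $K$ fixed, and we make no claim about the least number of values when $K$ grows with $n$.

## Appendix

PROOF OF THEOREM 3.1. Since $r(\emptyset)=g(\emptyset)=1$, we have $y(\emptyset)=0$. The minimum of a constant and a nondecreasing submodular function is again nondecreasing and submodular. It therefore suffices to treat $y$.

**I. $y$ is submodular.** For a set $X$, distinct elements $x,x'\notin X$, and a set function $f$, write

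$$\Delta f=f(X)-f(X+x)-f(X+x')+f(X+x+x').$$

We must show that $\Delta y\le0$, that is,

$$\eta\,\Delta g\le(1+\eta)\,\Delta r .\tag{A.1}$$

Put $s=|X|$ and $i=|X\cap M|$. By (3.1), $r(X)$ equals

- $1-s/K$, if $s\le q+1$;
- $(k/K)\theta^{\,s-q}$, if $s\ge q$ and $i\le q+1$;
- $(1-i/K)\theta^{\,s-i}$, if $i\ge q$.

Consequently

$$\Delta r=\begin{cases}
0&\text{if }s<q,\\
\theta^{\,s-q}/(Kk)&\text{if }s\ge q,\ i<q,\\
(1-i/K)\,\theta^{\,s-i}/k^2&\text{if }i\ge q\text{ and }x,x'\notin M,\\
\theta^{\,s-i}/(Kk)&\text{if }i\ge q\text{ and exactly one of }x,x'\text{ is in }M,\\
0&\text{if }i\ge q\text{ and }x,x'\in M.
\end{cases}\tag{A.2}$$

In particular, $\Delta r\ge0$ always. We now verify (A.1) in five cases.

*Case A: $s<q$.* The modular function $1+\omega$ agrees with $g$ on sets of at most $q$ elements. On a $(q+1)$-set, $g$ equals $\omega_u$ if the set exposes $M$ and $0$ otherwise, so $g\le1+\omega$ there. Only $X+x+x'$ can have $q+1$ elements. Hence $\Delta g\le0$.

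*Case B: $s>q$ and $X\not\subseteq M$.* The function $g$ vanishes on all four sets.

*Case C: $X=M\neq\emptyset$.* Again $g$ vanishes on all four sets.

*Case D: $s\ge q$ and $X+x+x'\subseteq M$.* Let $\bar g$ be the modular function given on all subsets of $M$ by the middle formula of (3.2). It agrees with $g$ on those with more than $q$ elements.

Every element of $M-u$ has weight at most $\omega_u/K^2$, and $\omega_u\ge K^2$. For a $q$-set $X\subseteq M$ it follows that

$$1+\omega(X-u)\le\frac{(q+1)\omega_u}{K^2}\le\frac{\omega_u}{k-1}.$$

This says that $g(X)\le\bar g(X)$. Hence $\Delta g\le\Delta\bar g=0$.

*Case E: all remaining choices.* There are two possibilities. Either $s=q$ and $i<q$, or $q\le s=i<K$ and at least one of $x,x'$ lies outside $M$. In both, (A.2) gives $\Delta r\ge K^{-3}$. Since $|g|\le K^{2m+1}$ everywhere,

$$\eta\,\Delta g\le4\eta K^{2m+1}=K^{-3}.$$

This proves (A.1).

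**II. $y$ is nondecreasing.** By submodularity, it suffices to show that $y(N)\ge y(N-x)$ for every $x$. For $n\ge K+2$, the function $g$ vanishes on both sets. If $M\ne\emptyset$, then $r(N)=0$. If $M=\emptyset$, then $r(N)=\theta\,r(N-x)$. In either case $r(N)\le r(N-x)$. ∎
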